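# On the NP-hardness of improving the degree of stability in strictly negative imaginary state feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the largest degree of stability that state feedback can give a SISO plant while making the closed loop strictly negative imaginary. For suitable plants, a known design reaches every degree of stability below the distance $\gamma$ from the imaginary axis to the nearest stable zero. We show that feedback can do much better than $\gamma$, but that in the worst case efficient algorithms cannot, unless P = NP. Consider controllable, relative degree one plants with rational data, distinct zeros and exactly one unstable zero. It is NP-hard to distinguish those on which a static gain achieves $M\gamma$ from those on which no linear controller of order at most $n^{1-\theta}$ exceeds $(1+1/M)\gamma$. Here $n$ is the plant order, $N$ is its binary length, $M=2^{N^{1-\theta}}$, and $\theta\in(0,1)$ is any fixed number. For minimum phase plants, the optimum is NP-hard to approximate within any factor below $M$. The same gaps hold under a strict passivity or $H_\infty$ constraint. The reductions use exponentially large numbers and do not establish strong NP-hardness.

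## I. Introduction

Flexible structures with collocated force actuators and position sensors have the negative imaginary (NI) property. A nominal closed loop that is strictly negative imaginary (SNI) therefore tolerates unmodelled flexible modes, subject to a DC gain condition [1], [2]. The SNI state feedback problem asks for a control law $u=Kx$ that produces such a closed loop. Since the purpose is to damp vibration, the closed-loop poles should also lie as far to the left as possible.

The paper [3] combined a Riccati equation design with a shift of the plant matrix. The paper [4] proved that this gives an SNI closed loop with a prescribed degree of stability, and [5] treated plants of relative degree two. Dannatt and Petersen [6] asked how large the degree of stability can be made. They considered SISO plants with distinct zeros, at most one of them unstable, and showed under a solvability assumption that the design reaches every value below the distance $\gamma$ from the imaginary axis to the nearest stable zero. The optimum over all gains was left undetermined.

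A similar question arises in $H_\infty$ control with pole constraints. The standard method imposes one Lyapunov matrix on both specifications [7], which is known to be conservative.

In this paper we show that the optimum cannot be computed, or even roughly approximated, in polynomial time unless P = NP. For plants with one unstable zero the threshold is exactly $\gamma$. On our plants an explicit gain attains $\gamma$, and it is NP-hard to tell whether that gain is almost exactly optimal or exponentially far from optimal. Hence no efficiently computable formula can give the true optimum, for SISO or MIMO plants. Likewise, no polynomial-time method can remove the conservatism in [7].

The closest complexity results concern stabilization with bounded gains [8] and by static output feedback [9]–[12]. Those problems restrict the gain or the measurement. Here the gain is free, the whole state is measured, and either specification alone is easy to meet. We borrow the encoding of number partitioning from [8], [11], and the use of small frequency-separated blocks that force a binary choice from [11], [12]. Interpolation at the plant zeros, with or without a degree bound, is classical [13], [14], as is the polynomial parametrization of rational interpolants [15].

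The new step is to make two kinds of zeros compete for a fixed number of closed-loop poles. A cluster of zeros needs an extra pole exactly when a partition problem has no solution. An isolated zero needs two poles, since a single pole would have to almost cancel it. One missing pole therefore pulls the degree of stability back to $\gamma$.

## II. Preliminary Definitions

This section recalls the frequency-domain properties and fixes the complexity conventions. A rational function is *stable* if it has no pole in $\operatorname{Re}s\ge0$.

**Definition II.1.** A real, proper, stable function $G$ is SNI if $\operatorname{Im}G(j\omega)<0$ for all $\omega>0$.

**Definition II.2.** A real, proper, stable function $H$ is *positive real* if $\operatorname{Re}H(j\omega)\ge0$ for all $\omega$. It is *strictly passive* if $\inf_\omega\operatorname{Re}H(j\omega)>0$.

A strictly proper stable $G$ is thus SNI exactly when $\operatorname{Re}[j\omega G(j\omega)]>0$ for $\omega\neq0$. If $H$ is positive real, the Poisson formula

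$$\frac{H(x)}{x}=\frac1\pi\int_{-\infty}^{\infty}\frac{\operatorname{Re}H(j\omega)}{x^2+\omega^2}\,d\omega\tag{1}$$

shows that $H(x)/x$ is nonnegative and nonincreasing for $x>0$.

An instance of PARTITION is a list of positive integers $c_i$, of total binary length $\ell$. It is *solvable* if $\sum\pm c_i=0$ for some choice of signs. Deciding this is NP-complete [16]. We prove that two properties are *NP-hard to distinguish* by giving a polynomial-time map that sends solvable instances to plants with the first property and unsolvable instances to plants with the second.

A quantity is *moderate* if its modulus is at most $2^{P(\ell)}$ for a fixed polynomial $P$. We write $O^*(x)$ for $x$ times a moderate quantity. The polynomial never depends on the instance, the controller, or a scale parameter that is still to be chosen. Only finitely many such polynomials occur, so they can be built into the reduction.

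## III. Strictly Negative Imaginary State Feedback

This section states the design problem and converts it into an interpolation problem.

### A. Problem Formulation

Consider the plant

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,\tag{2}$$

with $x\in\mathbb R^n$ and scalar $w,u,z$. The matrix entries are rational, with total binary length $N$. The *zeros* of the plant are the roots of $\det(sI-A)$ times the transfer function from $u$ to $z$. We use the assumptions of [6].

**Assumption 1.** $C_1B_2\ne0$.

**Assumption 2.** $C_1B_1>0$.

**Assumption 3.** $(A,B_2)$ is controllable, and $A_q=(I-B_2(C_1B_2)^{-1}C_1)A$ has distinct eigenvalues.

The eigenvalues of $A_q$ are the zeros together with the origin. Let $\gamma$ be the distance from the imaginary axis to the nearest zero in $\operatorname{Re}s<0$.

A controller of order $\nu$ has the form

$$\dot x_c=A_cx_c+B_cx,\qquad u=C_cx_c+Kx,\qquad x_c\in\mathbb R^\nu,$$

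with arbitrary real matrices. Its *degree of stability* is minus the largest real part of a closed-loop eigenvalue. Write $G$ for the closed-loop transfer function from $w$ to $z$, and put $F(s)=sG(s)$.

Let $\epsilon_\nu$ be the supremum of the degree of stability over controllers of order at most $\nu$ for which $G$ is SNI. Thus $\epsilon_0$ is the optimum for static gains.

### B. Preliminary Results

Let $\lambda_1,\dots,\lambda_{n-1}$ be distinct nonzero numbers, with values $\phi_k$ such that the set of pairs $(\lambda_k,\phi_k)$ is closed under conjugation. Consider

$$\dot x_0=u+w+\sum_{k=1}^{n-1}x_k,\qquad \dot x_k=\lambda_kx_k+x_0-\frac{\phi_k}{\lambda_k}w,\qquad z=x_0.\tag{3}$$

Taking real and imaginary parts of conjugate states gives a real plant (2).

**Lemma III.1.** *The plant (3) satisfies Assumptions 1–3 and has zeros $\lambda_k$. Moreover:*

*(a) For any controller, $F(\lambda_k)=\phi_k$ whenever $\lambda_k$ is not a closed-loop eigenvalue.*

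*(b) Let $d$ and $p$ be real monic polynomials of degrees $n$ and $n-1$ such that*

$$\lambda_kp(\lambda_k)=\phi_kd(\lambda_k)\quad\text{for all }k.\tag{4}$$

*Then some static gain gives the characteristic polynomial $d$ and $G=p/d$.*

*Proof.* We have $C_1B_1=C_1B_2=1$. The transfer function from $u$ to $z$ is $\big(s-\sum_k(s-\lambda_k)^{-1}\big)^{-1}$. It has degree $n$ and zeros $\lambda_k$, so the plant is controllable. In the coordinates (3), $A_q$ is triangular with diagonal $0,\lambda_1,\dots,\lambda_{n-1}$.

For any controller, let $d$ be the closed-loop characteristic polynomial and let $p=dG$. The transfer function $G_k$ from $w$ to $x_k$ satisfies $(s-\lambda_k)G_k=G-\phi_k/\lambda_k$, and $dG_k$ is a polynomial. This gives (4), and hence (a).

For (b), assign $d$ by pole placement. The resulting numerator is monic of degree $n-1$, because $C_1B_1=1$, and it satisfies (4). These conditions determine it uniquely. ∎

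## IV. The Achievable Degree of Stability

The first subsection builds a plant from a PARTITION instance and estimates its achievable degree of stability. The second states and proves the main results.

### A. Preliminary Results

Suppose that a polynomial $d$ of degree at most $r$ has no root at distance less than $\eta$ from $s_0$. Comparing linear factors gives

$$|d(s)|\le\big(1+|s-s_0|/\eta\big)^r\,|d(s_0)|.\tag{5}$$

The first lemma provides a binary choice.

**Lemma IV.1.** *Let $0<\beta\le1$, and let $Y\in\mathbb C$ be at distance at least $\beta$ from both $3j$ and $-3j$. Then $\xi^3-3\xi+Y(\xi^2-\frac13)$ has a root with $|\xi|\le4$ and $\operatorname{Re}\xi\ge\beta/28$.*

*Proof.* Multiplied by $6j$, the cubic equals $(3j+Y)(\xi+j)^3+(3j-Y)(\xi-j)^3$. Its roots are therefore

$$\xi=j\,\frac{1+\zeta}{1-\zeta},\qquad \zeta^3=\frac{Y+3j}{Y-3j}.$$

Choose $\zeta$ with argument in $[-5\pi/6,-\pi/6]$. Then $|\xi|^2\le(2+\sqrt3)/(2-\sqrt3)<16$. Both $|\zeta|^3$ and $|\zeta|^{-3}$ are at most $7/\beta$, so

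$$\operatorname{Re}\xi=\frac{-2\operatorname{Im}\zeta}{|1-\zeta|^2}\ge\frac{|\zeta|}{(1+|\zeta|)^2}\ge\frac{\beta}{28}.\qquad∎$$

The next lemma encodes PARTITION as an interpolation problem that tolerates small errors in both directions. Its polynomials have complex coefficients.

**Lemma IV.2.** *From a PARTITION instance one can compute in polynomial time integers $r<q=O(\ell)$, numbers $v_1,\dots,v_q\in\mathbb Q+j\mathbb Q$, and a rational $\tau\in(0,1/32]$ with the following properties.*

*(a) If the instance is solvable, then for each $e\in\mathbb C^q$ with $\|e\|_\infty\le\tau$ there is a strictly proper $f_e=p_e/d_e$ with*

$$f_e(jk)=v_k+e_k,\qquad k=1,\dots,q.$$

*The coefficients of $p_e$ and $d_e$ are moderate and continuous in $e$. The polynomial $d_e$ is monic of degree $r$ with roots in $\operatorname{Re}s\le-\tau$, and $|f_e|\le1/8$ on $\operatorname{Re}s\ge0$.*

*(b) If some proper stable $f$ of degree at most $r$ satisfies $|f(jk)-v_k|\le\tau$ for all $k$, then the instance is solvable.*

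*Proof.* **Step 1: balancing.** We may assume that the list has at least two entries. Put $\Sigma=1+\sum c_i$ and define distinct integers $t_1,\dots,t_m$ by

$$t_{2i-1}=i\Sigma+c_i,\qquad t_{2i}=i\Sigma.$$

If $\sum\chi_it_i=0$ for some signs $\chi_i$, reduction modulo $\Sigma$ shows that the instance is solvable. Conversely, if it is solvable, taking opposite signs within each pair gives

$$\sum\chi_it_i=0,\qquad\sum\chi_i=0.\tag{6}$$

**Step 2: a family of polynomials.** Let $W=\max t_i$, $\beta=1/(mW)$ and $\eta=\beta/56$. For a large integer $\Omega$, define

$$s_i=j\Omega/t_i-\eta,\qquad a_i(\xi)=\xi^3-3t_i^2\xi,\qquad b_i(\xi)=\xi^2-t_i^2/3,$$

$$a(s)=\prod_i a_i(s-s_i),\qquad b(s)=\prod_i b_i(s-s_i).$$

Every polynomial $y$ of degree less than $m$ can be written as

$$y(s)=\prod_l(s-s_l)\sum_i\frac{Y_i}{s-s_i}.$$

Here $\deg y\le m-2$ exactly when $\sum Y_i=0$. Further, $\deg y\le m-3$ exactly when $\sum s_iY_i=0$ as well.

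For $X\in\mathbb C$, put $\mu=\max(|X|,|Y_1|,\dots,|Y_m|)$. Call $d=Xa+yb+E$ *admissible* if $\mu>0$, $\deg y\le m-2$, $\deg E<3m$, and $|E(s_i+\xi)|\le\mu/\Omega$ for all $i$ and all $|\xi|\le4W$.

Let $D_i=\prod_{l\ne i}(s_i-s_l)^3$. Since $|s_i-s_l|\ge\Omega/W^2$ for $l\ne i$, expanding the factors with $l\ne i$ shows that an admissible $d$ satisfies

$$\frac{d(s_i+\xi)}{D_i}=Xa_i(\xi)+Y_ib_i(\xi)+O^*(\mu/\Omega),\qquad|\xi|\le4W.\tag{7}$$

**Step 3: a stable admissible polynomial yields a partition.** Let $d$ be admissible with no root in $\operatorname{Re}s>0$. Call $i$ *good* if $X\ne0$ and $|Y_i/(Xt_i)-3j\chi_i|<\beta$ for some sign $\chi_i$.

If $i$ is not good, then $Xa_i+Y_ib_i$ vanishes at a point $\xi_0$ with $|\xi_0|\le4W$ and $\operatorname{Re}\xi_0\ge2\eta$. For $X\ne0$ this follows from Lemma IV.1 after scaling by $t_i$. For $X=0$, take $\xi_0=t_i/\sqrt3$.

By (7), $d(s_i+\xi_0)/D_i=O^*(\mu/\Omega)$. Since $\operatorname{Re}(s_i+\xi_0)\ge\eta$, inequality (5) extends this bound to all $|\xi|\le4W$. By (7) and Cauchy's estimates, $X$ and $Y_i$ are then $O^*(\mu/\Omega)$. For a sufficiently large moderate $\Omega$, both have modulus less than $\mu/(4W)$.

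An index with $\max(|X|,|Y_i|)=\mu$ is therefore good. For that index $|Y_i|\le4W|X|$, so $|X|\ge\mu/(4W)$. It follows that every index is good. Now $\sum Y_i=0$ gives $3|\sum\chi_it_i|<\beta\sum t_i\le1$. Hence $\sum\chi_it_i=0$, and the instance is solvable.

**Step 4: a partition yields stable polynomials.** Given (6), take $X=1$ and $Y_i=3j\chi_it_i$. Then $\sum Y_i=\sum s_iY_i=0$, so $\deg y\le m-3$. Also

$$a_i(\xi)+Y_ib_i(\xi)=(\xi+j\chi_it_i)^3.$$

Every admissible $d=a+yb+E$ is monic of degree $3m$. For a sufficiently large moderate $\Omega$, (7) and Rouché's theorem place three of its roots within $\eta/2$ of each point $s_i-j\chi_it_i$. These discs are disjoint, so all roots lie in $\operatorname{Re}s<-\eta/2$.

Fix a moderate $\Omega$ for which Steps 3 and 4 hold.

**Step 5: the interpolation data.** Set $r=3m$, $q=5m+2$ and $\Phi(s)=\prod_{k=1}^q(s-jk)$. The roots of $a$ are $s_i$ and $s_i\pm\sqrt3t_i$, and those of $b$ are $s_i\pm t_i/\sqrt3$. Thus $a$ is coprime to both $b$ and $\Phi$. Solve

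$$p_2a-p_1b=\Phi,\qquad\deg p_1<r.$$

Then $\deg p_2=2m+2$, and $p_1$ is coprime to $a$. Put $v_k=p_1(jk)/a(jk)$.

On pairs of polynomials of degree at most $r$, define the linear map

$$T(p,d)=\big(p(jk)-v_kd(jk)\big)_{k=1}^q.$$

Its kernel consists of the pairs

$$X(p_1,a)+y\,(p_2,b),\qquad X\in\mathbb C,\quad\deg y\le m-2.\tag{8}$$

These pairs clearly lie in the kernel. Conversely, $T(p,d)=0$ gives $pa-p_1d=y\Phi$ with $\deg y\le m-2$. Hence $(p-yp_2)a=p_1(d-yb)$, and coprimality gives (8).

The pairs of degree less than $r$ form a space of dimension $6m$. The kernel meets this space where $X=0$ and $\deg y\le m-3$, in dimension $m-2$. The restriction of $T$ therefore has rank $5m+2=q$. So $T$ has a right inverse $S$ whose values have degree less than $r$. By Cramer's rule, $S$ can be chosen with moderate norm.

**Step 6: conclusion.** Let $1/\tau$ be a sufficiently large moderate integer.

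For (b), write $f=p/d$ in lowest terms, with the largest coefficient of $d$ of modulus one. Then $T(p,d)=O^*(\tau)$, and $(p,d)-ST(p,d)$ has the form (8). Thus $d=Xa+yb+E$, where $\deg E<r$ and $E$ has coefficients $O^*(\tau)$. The normalization of $d$ implies that $\mu>0$ and that $1/\mu$ is moderate. Hence $d$ is admissible, and Step 3 applies.

For (a), take $y$ from Step 4 and set

$$(p_e,d_e)=(p_1+yp_2,\ a+yb)+Sg.$$

Then $\deg p_e<r$. Determine $g\in\mathbb C^q$ from the linear equations $g_k=e_kd_e(jk)$. A Neumann series gives a solution $g=O^*(\tau)$ that is continuous in $e$. Therefore $d_e$ is admissible, its roots lie in $\operatorname{Re}s<-\eta/2$, and $f_e(jk)=v_k+e_k$.

The coefficients are moderate and $d_e$ is monic, so $f_e$ has a moderate bound on $\operatorname{Re}s\ge0$. Dividing $v$, $e$, $\tau$ and $p_e$ by a sufficiently large moderate integer reduces this bound to $1/8$ and preserves the other properties. ∎

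We now construct the plant. Let $L\ge3$ be an integer bounded by a fixed polynomial in $\ell$, and let $\bar M\ge2$ be any integer. Let $1/\delta$ be $\bar M$ times a sufficiently large moderate integer, and put

$$\Lambda=\delta^{-5},\qquad\rho=\delta^6,\qquad\gamma=\delta^8,\qquad F_0(s)=\frac{s}{s+1}.$$

Define the *sites* $\sigma_i=-\gamma+6ij$ for $1\le i\le L+L(q-r)$. Let $\mathcal P$ be the plant (3) with the following data and their conjugates.

| Type | Zero $\lambda$ | Value $\phi$ |
|---|---|---|
| Real zero | $\lambda_*=1$ in Case 1, $\lambda_*=-\gamma$ in Case 2 | $F_0(\lambda_*)$ |
| Cluster, $i\le L$ | $\sigma_i+jk\delta$, $k=1,\dots,q$ | $F_0(\lambda)+v_k$ |
| Isolated zero, $i>L$ | $\sigma_i$ | $F_0(\lambda)+j\Lambda$ |

All stable zeros lie on $\operatorname{Re}s=-\gamma$, so $\gamma$ has its earlier meaning. The order of $\mathcal P$ is

$$n=2+2Lq+2L(q-r)=2+2Lr+4L(q-r).\tag{9}$$

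The last expression allows two real poles, $r$ poles for each cluster, and two poles for each isolated zero.

**Lemma IV.3.** *If the instance is solvable, some static gain gives $\mathcal P$ a degree of stability of at least $\rho$, with*

$$\operatorname{Re}F(j\omega)\ge\frac{\omega^2}{2(1+\omega^2)},\qquad|G(j\omega)|\le\frac{5\Lambda}{|1+j\omega|}\tag{10}$$

*for all $\omega$, and $\operatorname{Re}G(j\omega)\ge1/2$ for $|\omega|\le1/2$. In particular, $G$ is SNI.*

*Proof.* The function $h(s)=2(s+1)/(s+1-j)^2$ satisfies

$$h(0)=j,\qquad\operatorname{Re}h(j\omega)=\frac{2\omega^2}{(1+(\omega-1)^2)^2}.$$

On $\operatorname{Re}s\ge0$ we have $\operatorname{Re}h\ge0$ and $|h|\le4$.

Let $e$ have one complex entry for each zero in the upper half-plane, with $\|e\|_\infty\le\tau$. Write $e^i$ for its part at site $i$, and define

$$E_i(s)=\begin{cases}f_{e^i}\big((s-\sigma_i)/\delta\big),&i\le L,\\[2pt](\Lambda-je^i)\,h\big((s-\sigma_i)/\rho\big),&i>L.\end{cases}$$

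Both $f_{e^i}$ and $h$ are strictly proper, and $\Lambda\rho=\delta$. Hence $E_i$ is analytic and $O^*(\delta)$ on $|s-\sigma_i|\ge1$.

The real function $E(s)=\sum_i\big(E_i(s)+\overline{E_i(\bar s)}\big)$ is therefore $O^*(\delta)$ on $|s|\le2$. Let $c$ be the real polynomial of degree at most one that agrees with $(s+1)^2E(s)$ at $0$ and $\lambda_*$. Cauchy's estimate for the derivative shows that its coefficients are $O^*(\delta)$. Put

$$F=F_0+E-\frac{c}{(s+1)^2}.$$

Then $F(0)=0$, $F(\infty)=1$ and $F(\lambda_*)=F_0(\lambda_*)$.

At the zeros in the upper half-plane, the vector of errors $F(\lambda)-\phi$ equals $e+\psi(e)$, where $\psi$ is continuous and $O^*(\delta)$. For our choice of $\delta$, the map $-\psi$ sends the polydisc $\|e\|_\infty\le\tau$ into itself. By Brouwer's theorem it has a fixed point. For this $e$, every interpolation condition holds exactly.

Let $d$ be the product of $(s+1)^2$ and the monic denominators of the $E_i$ and their conjugates, without cancellation. By (9), $d$ has degree $n$. Its roots have real part at most $-\min(1,\delta\tau,\rho)=-\rho$. Lemma III.1(b), with $p=Fd/s$, supplies the gain.

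It remains to check the bounds, for which we may take $\omega\ge0$. Note that $\operatorname{Re}F_0(j\omega)=\omega^2/(1+\omega^2)$.

- The real function $F-F_0$ vanishes at $0$ and is $O^*(\delta)$ on $|s|\le3/4$. For $\omega\le1/2$, its value at $j\omega$ thus has modulus $O^*(\delta\omega)$ and real part $O^*(\delta\omega^2)$.
- If $\omega\ge1/2$ and $j\omega$ is at distance at least one from every site, then $F-F_0=O^*(\delta)$ and $\operatorname{Re}F_0\ge1/5$.
- If $|j\omega-\sigma_i|<1$, then $F=F_0+E_i+O^*(\delta)$. Here $\operatorname{Re}F_0\ge25/26$, $\operatorname{Re}E_i\ge-1/8$ and $|E_i|\le4\Lambda+1$.

The stated bounds follow in each range. ∎

The converse must cover every controller of low order, however large its gains. Put $\bar\epsilon=(1+1/\bar M)\gamma$ in Case 1 and $\bar\epsilon=\delta^7$ in Case 2.

**Lemma IV.4.** *Suppose that a controller of order at most $L$ gives $\mathcal P$ a degree of stability greater than $\bar\epsilon$. Suppose also that $(s+\kappa)G$ is positive real for $\kappa=0$ or for $\kappa=\gamma$. Then the instance is solvable.*

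*Proof.* Write $G=p/d$, where $d$ is the closed-loop characteristic polynomial, of degree $\bar n\le n+L$. Since $\bar\epsilon>\gamma$, no zero of the plant is a root of $d$. By Lemma III.1(a), $F$ takes all the values in the table.

**Step 1: a bound away from the poles.** Let $U=2G(|\lambda_*|)$. Applying (1) to $(s+\kappa)G$, and using $\kappa\le|\lambda_*|$, gives $0\le G(x)\le U$ for real $x\ge|\lambda_*|$.

Fix $x_0\ge|\lambda_*|$. The polynomial $d$ has positive coefficients, so $|p|\le U\,d(2x_0)$ on $[x_0,2x_0]$. Bound $p(s)$ by Lagrange interpolation at $\bar n+1$ equally spaced points of this interval, and bound $d(2x_0)/|d(s)|$ by (5). This gives

$$G(s)=O^*(U)\quad\text{whenever }\frac{|s|}{x_0}\text{ and }\frac{x_0}{\operatorname{dist}(s,\,d^{-1}(0))}\text{ are moderate.}\tag{11}$$

In Case 1, $U=1$. In Case 2, take $x_0=\delta^7$. Then (11) holds on $|s|\le x_0/2$, and Cauchy's estimate gives

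$$U/2=G(\gamma)=G(-\gamma)+O^*(U\gamma/x_0)=\frac1{1-\gamma}+O^*(U\delta).$$

Thus $U\le3$ in both cases.

**Step 2: separating the sites.** By the pigeonhole principle, there is a circle about each $\sigma_i$, of radius between $2$ and $5/2$, at distance at least $1/(4\bar n+4)$ from every root of $d$. The enclosed discs are disjoint and lie in the upper half-plane. By (11) with $x_0=1$, $F$ is moderate on each circle.

Write $F=P_i+R_i$, where $P_i$ is the sum of the principal parts of $F$ at its poles in the $i$th disc. Inside the disc, $R_i$ is the Cauchy integral of $F$ over the circle. Hence $R_i$ and $R_i'$ are moderate on $|s-\sigma_i|\le1$. Let $n_i$ be the degree of $P_i$. Since $F$ is real,

$$2\sum_in_i\le n+L.\tag{12}$$

**Step 3: each isolated zero needs two poles.** Suppose that $i>L$ and $n_i\le1$. Interpolation gives $P_i(\sigma_i)=j\Lambda+O^*(1)$, so $P_i\ne0$ and $P_i(s)=\mu/(s-\zeta)$. The residue $\mu$ is moderate, because it is a contour integral of $F$ over the circle. Therefore

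$$\sigma_i-\zeta=\frac{\mu}{j\Lambda}+O^*(\Lambda^{-2}).$$

Put $\alpha=-\operatorname{Re}\zeta>\bar\epsilon$. Taking real parts gives

$$\alpha-\gamma=\frac{\operatorname{Im}\mu}{\Lambda}+O^*(\Lambda^{-2}).\tag{13}$$

In particular, $\alpha$ and $\sigma_i-\zeta$ are $O^*(\delta^5)$.

The point $s=\zeta+\alpha-j\sqrt\alpha$ thus lies on the imaginary axis within distance one of $\sigma_i$. At this point $|\kappa G(s)|\le\gamma\big(|\mu|/\alpha+|R_i(s)|\big)$, which is moderate. Since $\operatorname{Re}(F+\kappa G)\ge0$ on the axis, there is a moderate $C>0$ with

$$-C\le\operatorname{Re}P_i(s)=\frac{\alpha\operatorname{Re}\mu-\sqrt\alpha\,\operatorname{Im}\mu}{\alpha^2+\alpha}.$$

Hence $\operatorname{Im}\mu\le O^*(\sqrt\alpha)$. Substitute this into (13), divide by $\alpha$, and use $\alpha>\gamma$:

$$1-\frac\gamma\alpha\le O^*\Big(\frac1{\Lambda\sqrt\gamma}+\frac1{\Lambda^2\gamma}\Big)=O^*(\delta).$$

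In both cases, however, $\alpha>(1+1/\bar M)\gamma$, so the left side exceeds $1/(\bar M+1)$. This contradicts the choice of $\delta$. Thus $n_i\ge2$ for all $i>L$.

**Step 4: counting poles.** If every cluster had $n_i\ge r+1$, then (9) and $L\ge3$ would give

$$2\sum_i n_i\ge2L(r+1)+4L(q-r)=n-2+2L>n+L,$$

contrary to (12). So $n_i\le r$ for some $i\le L$. The function

$$f(\xi)=P_i(\sigma_i+\delta\xi)+R_i(\sigma_i)-F_0(\sigma_i)$$

is proper and has degree at most $r$. It is stable, because the poles of $F$ lie strictly to the left of $\operatorname{Re}s=-\gamma$. It also satisfies $f(jk)=v_k+O^*(\delta)$ for every $k$. By Lemma IV.2(b), the instance is solvable. ∎

### B. Main Results

We treat the two configurations of zeros studied in [6], and then two other specifications. Fix $\theta\in(0,1)$. For a plant of order $n$ and binary length $N$, put

$$M=2^{N^{1-\theta}},\qquad\nu=\lfloor n^{1-\theta}\rfloor.$$

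*Case 1: one unstable zero.*

**Theorem IV.5.** *Consider SISO plants (2) with rational data that satisfy Assumptions 1–3, have exactly one unstable zero, and have all other zeros on a line $\operatorname{Re}s=-\gamma<0$. Suppose also that a static gain is supplied which makes the closed loop SNI with degree of stability $\gamma$. It is NP-hard to distinguish between*

$$\text{(i) }\ \epsilon_0\ge M\gamma\qquad\text{and}\qquad\text{(ii) }\ \epsilon_\nu\le(1+1/M)\gamma.$$

*Case 2: no unstable zeros.*

**Theorem IV.6.** *Consider SISO plants (2) with rational data that satisfy Assumptions 1–3 and have all zeros in $\operatorname{Re}s<0$. It is NP-hard to distinguish between $\epsilon_0\ge M$ and $0<\epsilon_0\le\epsilon_\nu\le1$. In particular, approximating $\epsilon_0$ from below within any factor less than $M$ is NP-hard.*

For the last result, replace $z$ by a scalar output $z_p=Cx+D_1w+D_2u$ with rational coefficients and $D_2\neq0$. The zeros are now those from $u$ to $z_p$, and Assumptions 1–3 are replaced by controllability of $(A,B_2)$.

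**Theorem IV.7.** *For these plants, Theorems IV.5 and IV.6 hold with the SNI requirement replaced by either of the following requirements on the closed-loop transfer function from $w$ to $z_p$:*

*(a) it is strictly passive;*

*(b) its $H_\infty$ norm is less than one.*

*Proof of Theorem IV.5.* Use the plant $\mathcal P$ of Case 1. In Lemma III.1(b), take

$$d(s)=(s+1)^2\prod_{\lambda_k\ne\lambda_*}(s-\lambda_k),\qquad p(s)=\frac{d(s)}{s+1}.\tag{14}$$

The resulting gain gives $G=1/(s+1)$ and degree of stability $\gamma$. It is computable in polynomial time by pole placement.

If the instance is solvable, Lemma IV.3 gives $\epsilon_0\ge\rho=\gamma/\delta^2\ge\bar M\gamma$. If it is not, Lemma IV.4 with $\kappa=0$ gives $\epsilon_L\le(1+1/\bar M)\gamma$.

It remains to choose $L$ and $\bar M$. By (9), $n=O(L\ell)$. Taking $L$ to be a sufficiently large fixed power of $\ell$ ensures that $L\ge n^{1-\theta}$. Each plant entry is obtained from $\delta$, a value $v_k$ and small integers by a bounded number of arithmetic operations. Hence $N\le P(\ell)\log_2\bar M$ for a fixed polynomial $P$. Taking $\log_2\bar M$ to be a sufficiently large fixed power of $\ell$ ensures that $\bar M\ge2^{N^{1-\theta}}$. The construction then runs in polynomial time and gives the stated gap. ∎

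*Proof of Theorem IV.6.* Use the plant $\mathcal P$ of Case 2. The gain from (14) gives $\epsilon_0>0$. By Lemmas IV.3 and IV.4, solvable instances have $\epsilon_0\ge\delta^6$ and unsolvable instances have $\epsilon_L\le\delta^7$.

Multiply $A$, $B_1$ and $B_2$ by $\delta^{-7}$. This change of time scale preserves the assumptions and the SNI property, and it multiplies every degree of stability by $\delta^{-7}$. The two bounds become $1/\delta\ge\bar M$ and $1$. Choose $L$ and $\bar M$ as before. ∎

*Proof of Theorem IV.7.* For (a), give $\mathcal P$ the output

$$z_p=\dot z+\gamma z=C_1(A+\gamma I)x+w+u.$$

This adds one zero at $-\gamma$, and the closed-loop transfer function is $H=(s+\gamma)G$. For (b), use the output $w-\vartheta(\dot z+\gamma z)$ with $\vartheta=\gamma/(26\Lambda^2)$. This has the same zeros, and its transfer function is $1-\vartheta H$. Note that

$$|1-\vartheta H|<1\iff2\operatorname{Re}H>\vartheta|H|^2.$$

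Either requirement therefore makes $H$ positive real. So Lemma IV.4 with $\kappa=\gamma$ gives the upper bounds for unsolvable instances.

For a solvable instance, use the gain of Lemma IV.3, for which $|H(j\omega)|\le5\Lambda$. If $|\omega|\le1/2$, then $\operatorname{Re}H\ge\gamma\operatorname{Re}G\ge\gamma/2$. Otherwise (10) gives $\operatorname{Re}H\ge1/10-5\gamma\Lambda\ge\gamma/2$. Hence $2\operatorname{Re}H-\vartheta|H|^2\ge\gamma/26$ at all frequencies, and both requirements hold.

The gain from (14) gives $H=(s+\gamma)/(s+1)$, which satisfies the same bounds. The choice of parameters and the time scaling are as before. ∎

**Remark 1.** Given a rational controller, the SNI property and a rational lower bound on the degree of stability can be checked in polynomial time, by the Sturm and Routh–Hurwitz tests. So, unless P = NP, no polynomial-time design of order at most $n^{1-\theta}$ always reaches $1.01\gamma$ on the plants satisfying (i). The same is true for every fixed factor greater than one.

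**Remark 2.** The matrices $A$, $B_2$ and $C_1$ of $\mathcal P$ depend only on the length and the number of entries of the PARTITION instance. The instance itself is encoded in $B_1$. Thus the whole gap occurs between plants with the same transfer function from $u$ to $z$.

## V. Illustrative Example

The difference between $\gamma$ and the true optimum is already visible in the example of [6]:

$$A=\begin{bmatrix}-1&0&-1\\1&0&-1\\-1&2&1\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad C_1=\begin{bmatrix}1&1&0\end{bmatrix}.$$

The zeros are $1\pm\sqrt7$, and the conditions of the Riccati design fail just beyond $\gamma=\sqrt7-1\approx1.6458$. However, $K=\begin{bmatrix}2&-2&-4\end{bmatrix}$ gives the characteristic polynomial $(s+2)^3$ and

$$G(s)=\frac{2(s+1)}{(s+2)^2},\qquad\operatorname{Im}G(j\omega)=\frac{-2\omega^3}{(4+\omega^2)^2}.$$

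This closed loop is SNI with degree of stability $2$.

No static gain does better. A larger degree of stability requires

$$d(s)=(s+2)^3+e_2(s+2)^2+e_1(s+2)+e_0,\qquad e_0,e_1,e_2>0.$$

The corresponding numerator of $G$ is $2s^2+p_1s+p_0$, where

$$p_1=6+2e_2+e_1+2e_0,\qquad p_0=4+2e_2-2e_1-7e_0.$$

Then $p_0<d(0)/2$ and $0<d'(0)<2p_1$. It follows that $G'(0)>0$, so $\operatorname{Im}G(j\omega)>0$ for small $\omega>0$. Hence $\epsilon_0=2$ exactly.

## VI. Conclusions

The degree of stability achievable by SNI state feedback can exceed the distance to the stable zeros by an exponential factor. For SISO plants with one unstable zero, that distance is nevertheless the most that a polynomial-time design of low order can guarantee, unless P = NP. For minimum phase plants, the optimum is NP-hard to approximate within an exponential factor. Both conclusions extend to strict passivity and $H_\infty$ constraints.

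The plants in the proof have exponentially separated time scales. The results therefore do not exclude efficient algorithms for well-conditioned plants, or for controllers whose order is comparable to that of the plant.
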